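\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\fL}{\mathfrak L}
\newcommand{\fB}{\mathfrak B}
\newcommand{\fS}{\mathfrak S}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Min}{Min}

\title{Duality for the Strict Separation Property of Cones\\
and the Distance to Hilbert Space}
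\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the strict separation property (SSP) of two nested cones is
inherited by their dual cones. In dimension at least three, we show that this
always happens if and only if the norm comes from an inner product. In infinite
dimension the answer is quantitative and sharp: the least separation margin
which guarantees SSP for the dual cones, under the best renorming of the dual
space, equals the Banach--Mazur distance to Hilbert space. The same constant
governs the sublinear scalarization of proper efficient points for cones
generated by balls. We also prove that, in dimension at least three, SSP
determines a normed space up to linear isometry, and that a bijection of cones
reversing SSP can exist only between Hilbert spaces.
\end{abstract}

\section{Introduction}
Functions of the form $f(\cdot)+\alpha\|\cdot\|$, with $f$ linear, are used in
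nonconvex vector optimization to turn proper efficient points into solutions of
scalar problems. This requires a Bishop--Phelps cone lying between the ordering
cone $\cC$ and a dilation $\cK$ of it. In \cite{Kas}, Kasimbeyli obtained such
cones in reflexive spaces under a separation property. In \cite{GMP},
Garc\'ia-Casta\~no, Melguizo-Padial, and Parzanese introduced a variant for
arbitrary normed spaces, the strict separation property (SSP), and used it to
scalarize nine kinds of proper efficient points. Further separation,
scalarization, and density theorems under conditions of this type can be found
in \cite{GGMT,GM24,GKST,GKT}.

The usual ways of saying that $\cK$ is larger than $\cC$ are compatible with
duality. For closed convex cones, $\cC\subset\cK$ is equivalent to
$\cK^*\subset\cC^*$, and in finite dimension
$\cC\setminus\{0\}\subset\inte\cK$ is equivalent to
$\cK^*\setminus\{0\}\subset\inte\cC^*$. This is what allows one to dilate an
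ordering cone by shrinking its cone of weights. It is therefore natural to ask:
\begin{quote}
\emph{If $\cC\subset\cK$ and $(\cC,\cK)$ has SSP, does $(\cK^*,\cC^*)$ have
SSP?}
\end{quote}
We have not found this question in the literature. We prove that the answer is
affirmative exactly in inner product spaces and in smooth planes. In the other
spaces one may try to repair the failure, by renorming the dual space, by
asking for a large separation margin between $\cC$ and $\cK$, or by replacing
$\cC\mapsto\cC^*$ with another transformation of cones. We show that in
infinite dimension the first two devices together succeed precisely in spaces
with an equivalent Euclidean norm, and that the margin needed is exactly the
Banach--Mazur distance to Hilbert space. The third device never succeeds in
dimension at least three.

Let us describe the closest earlier results. In \cite[Example 3.2]{GM24}, the
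authors exhibit a pair of planar cones which has SSP for one norm and not for
another. We prove that in dimension at least three any two non-proportional
norms are distinguished in this way, in both directions. By a theorem of
Petschke \cite{Pet}, each cone with a closed bounded base becomes a
Bishop--Phelps cone after a renorming, but the new norm depends on the cone.
Our question requires one norm for all the cones generated by balls. In
\cite[Theorem 4.1]{GM26}, it is shown that every cone generated by a ball
contains a Bishop--Phelps neighbourhood of the centre of the ball if and only
if every unit vector is a denting point of the unit ball. We ask the
Bishop--Phelps cone to contain a concentric ball of proportional radius, and we
compute the best proportion. Other characterizations of Hilbert structure,
through flat or symmetric sections of one cone and through twice
differentiable convex functions, appear in \cite{JM} and \cite{BW}. We assume
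no differentiability. Our analytic step is close to the theory of convex
functions with round sections of Kovalev and Maldonado \cite{KM}. The idea of
classifying abstract dualities comes from Kakutani and Mackey \cite{KaMa} for
subspaces, Artstein-Avidan and Milman \cite{AM} for convex functions, and
Schneider \cite{Sch} for cones in $\R^n$. The order relations in those works
do not change under an equivalent renorming, whereas SSP turns out to
determine the norm.

Section \ref{sec:not} fixes the terminology and defines the separation margin.
Section \ref{sec:dual} contains the main result, Theorem \ref{thm:main}, which
rests on the interpolation estimate of Theorem \ref{thm:key}. Corollary
\ref{cor:selfdual} and Theorem \ref{thm:plane} answer the question above in
every dimension, and Corollary \ref{cor:scal} expresses the main result in
terms of scalarization. In Section \ref{sec:transf}, Theorem \ref{thm:norms}
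compares SSP for two norms, and Theorems \ref{thm:pres} and \ref{thm:rev}
describe the bijections which preserve or reverse SSP.

\section{Notation and preliminary results}\label{sec:not}
All spaces are real and have dimension at least two. Given a normed space
$(X,\|\cdot\|)$, we write $B_X$ for its closed unit ball, $S_X$ for its unit
sphere, and $(X^*,\|\cdot\|_*)$ for its dual. We regard $X$ as a subspace of
$X^{**}$. For $A\subset X$ we put $\cone(A):=\{sa\colon s\ge0,\ a\in A\}$. The
family of closed convex cones in $X$ other than $\{0\}$ and $X$ is denoted by
$\fL(X)$. If $\cC\in\fL(X)$, then
$\cC^*:=\{f\in X^*\colon f\ge0\text{ on }\cC\}$ belongs to $\fL(X^*)$. We write
$x_0\in\Min(A,\cC)$ when $A\cap(x_0-\cC)=\{x_0\}$.

A norm is \emph{Euclidean} if it comes from an inner product. The Banach--Mazur
distance from $X$ to Hilbert space is
\[
d(X):=\inf\{\lambda\ge1\colon e\le\|\cdot\|\le\lambda e
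\text{ for some Euclidean norm $e$ on }X\}\in[1,\infty].
\]
The infimum is attained when it is finite, and $d(X)$ is the supremum of $d(E)$
over the finite-dimensional subspaces $E\subset X$. Both facts follow by taking
pointwise limits of Euclidean norms along an ultrafilter (see also \cite{Joi}).
Passing to dual norms gives $d(X)\le d(X^{**})\le d(X^*)\le d(X)$, so
$d(X^*)=d(X)$.

For $f\in X^*$, and for $z\in X$ with $\|z\|>1$, we set
\[
P_f:=\{x\in X\colon\|x\|\le f(x)\},\qquad D_z:=\cone(z+B_X).
\]
The first is a Bishop--Phelps cone. The second is a conic neighbourhood of a
ray: for $z\in S_X$ and $0<\eta<1$, the cone $D_{z/\eta}$ is the closure of the
Henig dilation $V_\eta(\{z\})$ used in \cite{GMP}. If $\|f\|_*>1$ and
$\|z\|>1$, both cones are solid, pointed, and belong to $\fL(X)$. For $t>1$ we
have $P_f\subset P_{tf}$ and $D_{tz}\setminus\{0\}\subset\inte D_z$. The two
families are known to be dual to each other (cf.\ \cite{Jahn}):
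\begin{equation}\label{eq:dual}
(D_z)^*=P_z,\qquad (P_f)^*=D_f\qquad(\|z\|>1,\ \|f\|_*>1),
\end{equation}
where the right-hand sides are formed in $X^*$. The first equality is
immediate. The second follows from the bipolar theorem, since $D_f$ is
weak$^*$ closed and $P_f=\{x\colon g(x)\ge0\ \forall g\in D_f\}$. If the norm
is Euclidean, minimizing $\|rx-sz\|$ over $r>0$ gives
\begin{equation}\label{eq:euclid}
D_{sz}=\bigl\{x\colon\langle x,z\rangle\ge\sqrt{\|z\|^2-s^{-2}}\,\|x\|\bigr\}
\qquad(\|z\|>1,\ s\ge1).
\end{equation}

Following \cite{GMP}, put $\cC_\wedge:=\co(\cC\cap S_X)$ and
$\cK_\vee:=\co((\bd\cK\cap S_X)\cup\{0\})$.

\begin{definition}
A pair of cones $(\cC,\cK)$ has \emph{SSP} if
$0\notin\overline{\cC_\wedge-\cK_\vee}$. For $\cC,\cK\in\fL(X)$, we write
$\cC\prec\cK$ if $\cC\subset\cK$ and $(\cC,\cK)$ has SSP. The same relation for
an equivalent norm $q$ is denoted by $\prec_q$.
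\end{definition}

\begin{definition}
Let $\cC\subset\cK$ be cones in $\fL(X)$.
\begin{itemize}
\item[(i)] The \emph{separation margin} of the pair is
\[
\mu(\cC,\cK):=\sup\{t>0\colon \cC\subset P_f\text{ and }P_{tf}\subset\cK
\text{ for some }f\in X^*\},
\]
with $\sup\emptyset=0$.
\item[(ii)] A norm $q$ on $X$, not necessarily equivalent to $\|\cdot\|$,
\emph{interpolates} $(\cC,\cK)$ if there is a linear functional $g$ on $X$ such
that $\cC\subset\{x\colon q(x)\le g(x)\}\subset\cK$.
\end{itemize}
\end{definition}

The next statement is a reformulation of \cite[Theorems 3.1 and 3.3]{GMP}. The
margin corresponds to the best ratio $\delta_2/\delta_1$ in those theorems. We
include the short proof.

\begin{theorem}\label{thm:margin}
Let $\cC\subset\cK$ be cones in $\fL(X)$. Then $\cC\prec\cK$ if and only if
$\mu(\cC,\cK)>1$.
\end{theorem}
\begin{proof}
$\Leftarrow$ Let $\cC\subset P_f$ and $P_{tf}\subset\cK$ with $t>1$. Then
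$f\ge1$ on $\cC_\wedge$. The open set $\{x\colon\|x\|<tf(x)\}$ lies in
$\inte\cK$, so $f\le1/t$ on $\cK_\vee$. This gives SSP.

$\Rightarrow$ By the Hahn--Banach theorem, there are $g\in X^*$ and numbers
$\alpha,\beta$ with
$0\le\sup_{\cK_\vee}g<\alpha<\beta<\inf_{\cC_\wedge}g$. Then
$\cC\subset P_{g/\beta}\subset P_{g/\alpha}$. The convex set
$P_{g/\alpha}\setminus\{0\}$ meets $\cK$ and misses $\bd\cK$, so it lies in
$\cK$. Hence $\mu(\cC,\cK)\ge\beta/\alpha$.
\end{proof}

\begin{remark}\label{rem:basic}
We record some consequences for later use.
\begin{itemize}
\item[(i)] If $\mu(\cC,\cK)>\lambda\ge1$, then
$\cC\subset P_f\subset P_{tf}\subset\cK$ for some $t>\lambda$ and some $f$ with
$\|f\|_*>1$. Indeed, $\cC\subset P_f$ forces $\|f\|_*\ge1$, and we may replace
$(f,t)$ by $(sf,t/s)$ with $s>1$ close to $1$.
\item[(ii)] If $\cC\prec\cK$, then $\cC\setminus\{0\}\subset\inte\cK$ and
$\cC\prec P_g\prec\cK$ for some $g$. Moreover, $\cC'\prec\cK'$ for all
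$\cC',\cK'\in\fL(X)$ with $\cC'\subset\cC$ and $\cK\subset\cK'$.
\item[(iii)] If $\cC\prec_q\cK$, then $q$ interpolates $(\cC,\cK)$.
\item[(iv)] Let $\cC\subset P_f\subset P_{tf}\subset\cK$,
$x_0\in\Min(A,\cK)$, and $1/t\le\alpha<1$. Then $f>\alpha\|\cdot\|$ on
$\cC\setminus\{0\}$, and $x_0$ is the only minimizer of
$f(x-x_0)+\alpha\|x-x_0\|$ on $A$. Thus the margin measures how freely $\alpha$
can be chosen in the scalar problems of \cite{GMP}.
\end{itemize}
\end{remark}

We shall use two classical theorems of Alexandrov on a convex function
$\phi\colon\R^m\to\R$. Here $|\cdot|$ is the standard norm of $\R^m$. First,
for almost every $a$ there are $\xi_a\in\R^m$ and a quadratic form $Q_a\ge0$
such that
\begin{equation}\label{eq:taylor}
\phi(a+v)=\phi(a)+\xi_a\cdot v+Q_a(v)+o(|v|^2)\qquad(v\to0);
\end{equation}
see \cite[Section 6.4]{EG}. Second, if $\nu(E)$ denotes the Lebesgue measure of
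$\bigcup_{a\in E}\partial\phi(a)$, then $\nu$ is a Borel measure which is
finite on bounded sets. It is called the Monge--Amp\`ere measure of $\phi$; see
\cite[Theorem 1.1.13]{Gut}.

\section{Separation theorems for dual cones}\label{sec:dual}
By \eqref{eq:dual}, the dual of the pair $(P_f,P_{tf})$ is $(D_{tf},D_f)$. Our
task is thus to decide when one norm $q$ interpolates all pairs of the latter
kind. A narrow cone $D_z$ has approximately the cross-section of the unit ball
of $X/\R z$. A narrow Bishop--Phelps cone of $q$ has an approximately
ellipsoidal cross-section if $q$ has a nondegenerate second derivative there.
The difficulty is that the second derivative of a strictly convex function can
vanish almost everywhere. The following lemma excludes this. Its hypothesis is
a local variant of the round sections condition, which is related in \cite{KM}
to quasiconformality of the gradient. We give a direct proof.

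\begin{lemma}\label{lem:round}
Let $m\ge2$, let $\phi\colon\R^m\to\R$ be convex, and let $U\subset\R^m$ be an
open ball. Assume that there are $\Lambda>1$ and $\rho_0>0$ such that, for
every $a\in U$ and $0<\rho<\rho_0$, some affine function $\ell$ satisfies
\[
\phi(a+v)\le\ell(v)\ \text{ if }|v|\le\rho,\qquad
\phi(a+v)>\ell(v)\ \text{ if }|v|=\Lambda\rho .
\]
Then \eqref{eq:taylor} holds with $Q_a\ne0$ at some $a\in U$.
\end{lemma}
\begin{proof}
Fix a unit vector $u\in\R^m$ and put
\[
\Delta_\rho(a):=\rho^{-2}\bigl(\phi(a+\rho u)+\phi(a-\rho u)-2\phi(a)\bigr)\ge0.
\]
Take $a$, $\rho$, and $\ell$ as in the statement, and let
$\delta:=\ell(0)-\phi(a)\ge0$. Then $\Delta_\rho(a)\le2\delta/\rho^2$.

If $|\xi|\le\delta/(\Lambda\rho)$, the convex function
$v\mapsto\phi(a+v)-\ell(v)-\xi\cdot v$ equals $-\delta$ at $0$ and exceeds
$-\delta$ on the sphere $|v|=\Lambda\rho$. Hence it has a minimum inside this
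sphere, and $\nabla\ell+\xi$ is a subgradient of $\phi$ at a point of the open
ball $B(a,\Lambda\rho)$. Writing $\omega$ for the volume of the unit ball, we
get $\nu(B(a,\Lambda\rho))\ge\omega\,\delta^m/(\Lambda\rho)^m$. Therefore
\[
\Delta_\rho(a)^m\le\frac{(2\Lambda)^m}{\omega\rho^m}\,\nu(B(a,\Lambda\rho)).
\]
Let $U':=U+B(0,\Lambda\rho_0)$. By Tonelli's theorem,
\[
\int_U\Delta_\rho(a)^m\,da\le(2\Lambda^2)^m\,\nu(U')<\infty
\qquad(0<\rho<\rho_0).
\]
Since $m>1$, the functions $\Delta_\rho$ are uniformly integrable on $U$.

Suppose that the conclusion fails. Then $\Delta_\rho(a)\to2Q_a(u)=0$ for almost
every $a\in U$ as $\rho\to0$, and Vitali's theorem gives $\Delta_\rho\to0$ in
$L^1(U)$. Moving the second difference onto a test function
$\chi\in C_c^\infty(U)$, we obtain
\[
\int\phi\,\partial_u^2\chi=\lim_{\rho\to0}\int\Delta_\rho\,\chi=0.
\]
As $u$ is arbitrary, the distributional Hessian of $\phi$ vanishes on $U$, so
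$\phi$ is affine on $U$. Now let $a$ be the centre of $U$ and let $\rho$ be
small. The function $\phi(a+\cdot)-\ell$ is affine on $|v|\le\Lambda\rho$,
positive on $|v|=\Lambda\rho$, and not positive at $0$. This is impossible.
\end{proof}

The next result is the core of the paper. Note that its conclusions concern the
original norm, and that nothing is assumed about the regularity of $q$.

\begin{theorem}\label{thm:key}
Let $X$ be a normed space with $\dim X\ge3$, and let $\lambda\ge1$. Assume that
some norm $q$ on $X$ interpolates $(D_{tz},D_z)$ whenever $\|z\|>1$ and
$t>\lambda$. Then:
\begin{itemize}
\item[(i)] $d(W/\R w)\le\lambda$ for every subspace $W\subset X$ with
$3\le\dim W<\infty$ and every $w\in W\setminus\{0\}$.
\item[(ii)] If $\dim X=\infty$, then $d(X)\le\lambda$.
\item[(iii)] If $\lambda=1$, then $X$ is an inner product space.
\end{itemize}
\end{theorem}
\begin{proof}
(i) For $z\in W$ we have $D_z\cap W=\cone(z+B_W)$, so we may suppose that
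$X=W$. Fix $t>\lambda$ and $h\in W^*$ with $h(w)=1$, and put $\kappa:=\|h\|_*$.
Identify $V:=\ker h$ with $\R^m$, where $m\ge2$, and consider the convex
function $\phi(a):=q(w+a)$ on $V$. For $a\in V$, define a norm on $V$ by
\[
N_a(v):=\min_{s\in\R}\|v+s(w+a)\|.
\]
Then $(V,N_0)$ is isometric to $W/\R w$. A minimizing $s$ satisfies
$|s|=|h(v+s(w+a))|\le\kappa N_a(v)$, and consequently
\begin{equation}\label{eq:Na}
N_{a'}\le(1+\kappa\|a-a'\|)\,N_a\qquad(a,a'\in V).
\end{equation}

We first translate the hypothesis into inequalities for $\phi$. Let $a\in V$,
$z:=w+a$, and $0<r<1/\kappa$. Since $h(z)=1$, we have $\|z/r\|>1$. Applying $h$
to an equation $z+v=s(z+b)$ shows that
\[
\Omega(r):=\{v\in V\colon z+v\in D_{z/r}\}
=\Bigl\{\frac{b-h(b)z}{1+h(b)}\colon b\in W,\ \|b\|\le r\Bigr\}.
\]
The numerators on the right run exactly over $\{N_a\le r\}$, and the
denominators lie in $[1-\kappa r,1+\kappa r]$. As $\Omega(r)$ is convex and
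contains $0$, it follows that
\[
\Bigl\{N_a\le\frac r{1+\kappa r}\Bigr\}\subset\Omega(r)\subset
\Bigl\{N_a\le\frac r{1-\kappa r}\Bigr\}.
\]
If $0<r<1/(\kappa t)$, the hypothesis provides a linear functional $g$ with
$D_{z/r}\subset\{q\le g\}\subset D_{z/(tr)}$. The affine function
$\ell(v):=g(z+v)$ then satisfies
\begin{equation}\label{eq:sandwich}
\phi(a+v)\le\ell(v)\ \text{ if }N_a(v)\le\frac r{1+\kappa r},\qquad
\phi(a+v)>\ell(v)\ \text{ if }N_a(v)>\frac{tr}{1-\kappa tr}.
\end{equation}

Let $U\subset V$ be an open ball centred at $0$. By \eqref{eq:Na}, there is
$c\ge1$ such that $c^{-1}|\cdot|\le N_a\le c|\cdot|$ for all $a\in U$. Taking
$r=2c\rho$ in \eqref{eq:sandwich}, we see that Lemma \ref{lem:round} applies
with $\Lambda=5c^2t$ and $\rho_0=1/(4c\kappa t)$. So there is $a\in U$ at which
\eqref{eq:taylor} holds with $Q:=Q_a\ne0$.

Take $u,v\in V$ with $N_a(u)<1$ and $N_a(v)>t$. For every small $r>0$,
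\eqref{eq:sandwich} gives an affine function $\ell$, depending on $r$, with
\[
\phi(a+ru)+\phi(a-ru)\le2\ell(0)<\phi(a+rv)+\phi(a-rv).
\]
Subtract $2\phi(a)$ from the outer terms, divide by $2r^2$, and let $r\to0$. We
obtain $Q(u)\le Q(v)$. The number $M:=\sup\{Q(u)\colon N_a(u)<1\}$ is positive
because $Q\ne0$, and homogeneity yields
\[
Q\le MN_a^2\le t^2Q.
\]
Thus $e:=\sqrt{Q/M}$ is a Euclidean norm with $e\le N_a\le te$. By
\eqref{eq:Na}, $d(W/\R w)\le t(1+\kappa\|a\|)^2$. Letting $U$ shrink to $0$ and
then $t\downarrow\lambda$ proves (i).

(ii) Let $E\subset X$ be a subspace with $2\le\dim E<\infty$, and let
$0<\eps<1$. Choose $f_1,\dots,f_k\in S_{X^*}$ such that
$\max_i|f_i(x)|\ge(1-\eps)\|x\|$ on $E$. As $\dim X=\infty$, there is $w\ne0$
in $\bigcap_i\ker f_i$. Then $\|x+sw\|\ge(1-\eps)\|x\|$ for all $x\in E$ and
$s\in\R$. Hence $w\notin E$, and the quotient map from $E$ onto
$(E+\R w)/\R w$ has distortion at most $1/(1-\eps)$. By (i),
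$d(E)\le\lambda/(1-\eps)$. Since $E$ and $\eps$ are arbitrary,
$d(X)\le\lambda$.

(iii) Let $W\subset X$ be three-dimensional. Each two-dimensional subspace of
$W^*$ is the dual of some $W/\R w$, so it is Euclidean by (i). Hence $W^*$
satisfies the parallelogram law, and $W$ is Euclidean. As $W$ is arbitrary, the
parallelogram law holds in $X$.
\end{proof}

We can now state the main result. In it, $\cC\subset\cK$ range over $\fL(X)$.

\begin{theorem}\label{thm:main}
Let $X$ be a normed space and $\lambda\ge1$. Assume that $\dim X=\infty$, or
that $\dim X\ge3$ and $\lambda=1$. Then each of the following statements
implies the others.
\begin{itemize}
\item[(i)] $d(X)\le\lambda$.
\item[(ii)] There is an equivalent norm $q$ on $X^*$ such that
$\mu(\cC,\cK)>\lambda$ implies $\cK^*\prec_q\cC^*$.
\item[(iii)] There is an equivalent norm $q$ on $X$ such that
$\mu(\cK^*,\cC^*)>\lambda$ implies $\cC\prec_q\cK$.
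\item[(iv)] There is an equivalent norm $q$ on $X$ such that
$D_{tz}\prec_qD_z$ whenever $\|z\|>1$ and $t>\lambda$.
\end{itemize}
Moreover, (i) implies (ii)--(iv) for every $\lambda\ge1$ in every dimension.
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(iv) Take a Euclidean norm $q$ with
$\|\cdot\|\le q\le\lambda\|\cdot\|$. Its unit ball satisfies
$B_q\subset B_X\subset\lambda B_q$. With $s:=t/\lambda>1$, we get
\[
D_{tz}\subset\cone(sz+B_q)\subset\cone(z+B_q)\subset D_z.
\]
By \eqref{eq:euclid}, the two middle cones are
$\{\langle\cdot,z\rangle\ge\beta q\}$ and
$\{\langle\cdot,z\rangle\ge\alpha q\}$, where
\[
\beta=\sqrt{q(z)^2-s^{-2}}>\alpha=\sqrt{q(z)^2-1}>0.
\]
Theorem \ref{thm:margin}, applied in $(X,q)$, gives $D_{tz}\prec_qD_z$.

(iv)$\Rightarrow$(i) This follows from Remark \ref{rem:basic}(iii) and Theorem
\ref{thm:key}.

(i)$\Rightarrow$(ii) Since $d(X^*)\le\lambda$, statement (iv) holds in $X^*$
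with some norm $q$. Suppose that $\mu(\cC,\cK)>\lambda$, and take $f$ and $t$
as in Remark \ref{rem:basic}(i). By \eqref{eq:dual},
$\cK^*\subset D_{tf}\prec_qD_f\subset\cC^*$. Hence $\cK^*\prec_q\cC^*$.

(ii)$\Rightarrow$(i) We have $\mu(P_f,P_{tf})\ge t$. By \eqref{eq:dual},
statement (iv) holds in $X^*$. Thus $d(X)=d(X^*)\le\lambda$.

(iii)$\Rightarrow$(iv) By \eqref{eq:dual},
$\mu((D_z)^*,(D_{tz})^*)=\mu(P_z,P_{tz})\ge t>\lambda$.

(i)$\Rightarrow$(iii) Let $q$ be as in (iv), and suppose that
$\mu(\cK^*,\cC^*)>\lambda$. There are $y\in X^{**}$ with $\|y\|>1$ and numbers
$s>t>\lambda$ such that $\cK^*\subset P_y\subset P_{sy}\subset\cC^*$. We first
replace $y$ by a point of $X$. By (i), the completion of $X$ is reflexive, so
$X$ is dense in $X^{**}$. Note also that $P_u\subset P_{v/(1-\eps)}$ whenever
$u,v\in X^{**}$ and $\|u-v\|\le\eps<1$. Choose $x\in X$ with $\|x-y\|\le\eps$,
and put $z:=x/(1-\eps)$. Then $P_y\subset P_z$. If $\eps$ is small, we also
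have $\|z\|>1$ and $\|tz-ty\|\le1-t/s$, whence $P_{tz}\subset P_{sy}$. Thus
$\cK^*\subset(D_z)^*$ and $(D_{tz})^*\subset\cC^*$. By the bipolar theorem,
$\cC\subset D_{tz}\prec_qD_z\subset\cK$, and so $\cC\prec_q\cK$.
\end{proof}

If $X$ is an inner product space and $\lambda=1$, the norms $q$ in this proof
are the given norms of $X$ and $X^*$. This answers our question in dimension at
least three.

\begin{corollary}\label{cor:selfdual}
For a normed space $X$ with $\dim X\ge3$, the following are equivalent.
\begin{itemize}
\item[(i)] $X$ is an inner product space.
\item[(ii)] $\cC\prec\cK$ implies $\cK^*\prec\cC^*$, for all
$\cC,\cK\in\fL(X)$.
\item[(iii)] $\cK^*\prec\cC^*$ implies $\cC\prec\cK$, for all
$\cC,\cK\in\fL(X)$.
\end{itemize}
\end{corollary}

Let us interpret Theorem \ref{thm:main} in terms of optimization. If $X$ is
ordered by $D_{tz}$, where $t>1$, the points of $\Min(A,D_z)$ are Henig global
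proper efficient points of $A$, since $D_{tz}\setminus\{0\}\subset\inte D_z$.
The next result determines when a single norm scalarizes all of them.

\begin{corollary}\label{cor:scal}
Let $X$ be an infinite-dimensional normed space and $\lambda\ge1$. Then
$d(X)\le\lambda$ if and only if some equivalent norm $q$ has the following
property. Whenever $\|z\|>1$, $t>\lambda$, $A\subset X$, and
$x_0\in\Min(A,D_z)$, there are $f\in X^*$ and $\alpha>0$ such that $f>\alpha q$
on $D_{tz}\setminus\{0\}$ and $x_0$ is the only solution of
\[
\min_{x\in A}\ f(x-x_0)+\alpha\,q(x-x_0).
\]
\end{corollary}
\begin{proof}
$\Rightarrow$ Take $q$ from Theorem \ref{thm:main}(iv), and apply Theorem
\ref{thm:margin} and Remark \ref{rem:basic}(iv) in $(X,q)$.

$\Leftarrow$ Take $A:=\{0\}\cup(X\setminus(-D_z))$ and $x_0:=0$. The
corresponding pair $(f,\alpha)$ satisfies
$D_{tz}\subset\{q\le f/\alpha\}\subset D_z$. Now Theorem \ref{thm:key}(ii)
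gives $d(X)\le\lambda$.
\end{proof}

Lemma \ref{lem:round} needs $m\ge2$, and planes do behave differently.

\begin{theorem}\label{thm:plane}
Let $\dim X=2$. Then statement (ii) of Corollary \ref{cor:selfdual} holds if
and only if $X$ is smooth, and statement (iii) holds if and only if $X$ is
strictly convex.
\end{theorem}
\begin{proof}
Recall that a finite-dimensional space is smooth if and only if its dual is
strictly convex. The second assertion is therefore the first one applied to
$X^*$.

Assume that $X^*$ is strictly convex. By Remark \ref{rem:basic} and
\eqref{eq:dual}, it suffices to prove $D_{tf}\prec D_f$ for $\|f\|_*>1$ and
$t>1$. The cone $D_{tf}$ is generated by a segment $[u,v]$, where
$u,v\in S_{X^*}$ are independent. Take $z\in X$ with $u(z)=v(z)=1$. By strict
convexity, the line $\{g\colon g(z)=1\}$ meets $B_{X^*}$ exactly in $[u,v]$.
Hence $D_{tf}=P_z$, and $g(z)\ge1$ for $g\in(D_{tf})_\wedge$. The compact set
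$\bd D_f\cap S_{X^*}$ misses $D_{tf}$, so the supremum of $g(z)$ over
$g\in(D_f)_\vee$ is less than $1$. Thus $D_{tf}\prec D_f$.

Assume now that $S_{X^*}$ contains a nondegenerate segment $J$, and let $f$ be
its midpoint. For large $s$ we have $D_{sf}\subset\cone(J)$. The two unit
vectors in $\bd D_{sf}$ then lie in $J$, and $f$ lies between them. Therefore
$f\in(D_{2sf})_\wedge\cap(D_{sf})_\vee$. So $P_{sf}\prec P_{2sf}$, while the
dual pair $(D_{2sf},D_{sf})$ does not have SSP.
\end{proof}

\begin{remark}\label{rem:finite}
Let $\lambda(X)$ be the infimum of those $\lambda\ge1$ for which statement (ii)
of Theorem \ref{thm:main} holds. We have proved that $\lambda(X)=d(X)$ if
$\dim X=\infty$. For $3\le\dim X<\infty$ we only obtain the estimates
\[
\sup\{d(E)\colon E\subset X\text{ is a subspace of codimension }1\}
\le\lambda(X)\le d(X).
\]
The first one is Theorem \ref{thm:key}(i) for $W=X^*$, because $X^*/\R f$ is
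the dual of $\ker f$.
\end{remark}

\begin{example}
It is classical that $d(\ell_p^n)=n^{|1/2-1/p|}$ for $1\le p\le\infty$; see
\cite{TJ}. Hence
\[
(n-1)^{|1/2-1/p|}\le\lambda(\ell_p^n)\le n^{|1/2-1/p|}\qquad(n\ge3).
\]
Now let $X$ be $\ell_p$ or $L_p[0,1]$ with $p\ne2$, so that $d(X)=\infty$.
Whatever equivalent norm is put on $X^*$, there are pairs of Bishop--Phelps
cones in $X$ with arbitrarily large margin whose dual pairs do not have SSP.
\end{example}

The gap in Remark \ref{rem:finite} suggests a further question.

\begin{problem}\label{prob}
What is the exact value of $\lambda(X)$ when $3\le\dim X<\infty$?
\end{problem}

\section{Transformations preserving or reversing SSP}\label{sec:transf}
Corollary \ref{cor:selfdual} leaves open the possibility that some other
transformation of cones reverses SSP. In this section we rule this out. We
start by comparing the relations $\prec$ of two norms. The result also gives a
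second meaning to the margin: it is the distortion of the norm under which SSP
is guaranteed to survive.

\begin{theorem}\label{thm:norms}
Let $X$ be a normed space with $\dim X\ge3$, let $q$ be a norm on $X$, and let
$\lambda\ge1$. The following are equivalent.
\begin{itemize}
\item[(i)] $q$ is equivalent to $\|\cdot\|$, and $\mu(\cC,\cK)>\lambda$ implies
$\cC\prec_q\cK$.
\item[(ii)] $q$ interpolates $(P_f,P_{tf})$ whenever $\|f\|_*>1$ and
$t>\lambda$.
\item[(iii)] $q(x)\le\lambda q(y)$ for all $x,y\in S_X$.
\end{itemize}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii) Use $\mu(P_f,P_{tf})\ge t$ and Remark
\ref{rem:basic}(iii).

(ii)$\Rightarrow$(iii) Suppose that $q(x)>\lambda q(y)$ for some $x,y\in S_X$.
Choose $t>\lambda$, $c>1$, and $s>tc$ such that $q(x)>sq(y)$. Since
$\dim X\ge3$, there are $h\in X^*$ and $w\in X$ with $h(x)=h(y)=0$ and
$h(w)=1$. For $\eps>0$, put
\[
x_\pm:=\pm x+\eps w,\qquad y_\pm:=\pm sy+\eps w,\qquad f:=ch/\eps.
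\]
If $\eps$ is small, then $\|x_\pm\|<c=f(x_\pm)$, $\|y_\pm\|>tc=tf(y_\pm)$, and
$q(x_+)+q(x_-)>q(y_+)+q(y_-)$. In particular, $\|f\|_*>1$, $x_\pm\in P_f$, and
$y_\pm\notin P_{tf}$. By (ii), there is a linear functional $g$ with
$P_f\subset\{q\le g\}\subset P_{tf}$. Then
\[
q(x_+)+q(x_-)\le g(2\eps w)<q(y_+)+q(y_-),
\]
a contradiction.

(iii)$\Rightarrow$(i) After rescaling $q$, we have
$\|\cdot\|\le q\le\lambda\|\cdot\|$. Hence $P_f\subset\{q\le\lambda f\}$ and
$\{q\le tf\}\subset P_{tf}$. So the margin of $(\cC,\cK)$ in $(X,q)$ is at
least $\mu(\cC,\cK)/\lambda$, and Theorem \ref{thm:margin} applies.
\end{proof}

For $\lambda=1$, this says that a renorming which loses no pair $\cC\prec\cK$
is a multiple of the original norm. It also shows that the norm $q$ in Theorem
\ref{thm:key}(iii) is essentially unique.

\begin{corollary}\label{cor:unique}
Let $X$ be a normed space with $\dim X\ge3$. If a norm $q$ interpolates
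$(D_{tz},D_z)$ whenever $\|z\|>1$ and $t>1$, then $X$ is an inner product space
and $q$ is a multiple of $\|\cdot\|$.
\end{corollary}
\begin{proof}
The first assertion is Theorem \ref{thm:key}(iii). For the second, we may
restrict to three-dimensional subspaces, and so identify $X^*$ with $X$. Then
$P_f$ is the circular cone with axis $f$ and half-angle $\arccos(1/\|f\|)$. By
\eqref{eq:euclid}, $D_z$ is the circular cone with axis $z$ and half-angle
$\arcsin(1/\|z\|)$. Hence every pair $(P_f,P_{sf})$ with $\|f\|>1$ and $s>1$
has the form $(D_{tz},D_z)$ with $\|z\|>1$ and $t>1$. Apply Theorem
\ref{thm:norms} with $\lambda=1$.
\end{proof}

Some additional notation is required. For nonzero $x\in X$ and $f\in X^*$, let
$R_x:=\cone(\{x\})$ be the ray through $x$, and let $H_f:=\{f\ge0\}$ be the
half-space defined by $f$. For $\cC,\cK\in\fL(X)$, put
\[
\up\cC:=\{\cE\in\fL(X)\colon\cC\prec\cE\},\qquad
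\dn\cK:=\{\cE\in\fL(X)\colon\cE\prec\cK\}.
\]
Let $\fB(X)$ consist of the cones with $\up\cC\ne\emptyset$, and let $\fS(X)$
consist of those with $\dn\cK\ne\emptyset$. By Theorem \ref{thm:margin},
$\cC\in\fB(X)$ if and only if $\cC\subset P_f$ for some $f$. Equivalently,
$\cC$ has a bounded base (see \cite[Lemma 3.7]{GM24}).

\begin{remark}\label{rem:order}
The relation $\prec$ encodes positivity and inclusion as follows.
\begin{itemize}
\item[(i)] If $\cC\subset P_f$, $g\in\cC^*$, and $\eps>0$, then
$\cC\prec H_{g+\eps f}$. Indeed, for $h:=f+g/\eps$ we have
$\cC\subset P_h\subset P_{2h}\subset H_h$.
\item[(ii)] $R_x\prec H_f$ if and only if $f(x)>0$. Necessity follows from
Remark \ref{rem:basic}(ii). Sufficiency follows from (i) with $g=0$, after
scaling $f$. In particular, all rays belong to $\fB(X)$ and all half-spaces
belong to $\fS(X)$. The rays are thus the minimal elements of $\fB(X)$ under
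inclusion, and the half-spaces are the maximal elements of $\fS(X)$.
\item[(iii)] By (i) and the bipolar theorem, each $\cC\in\fB(X)$ is the
intersection of the cones in $\up\cC$. Hence, for $\cC,\cC'\in\fB(X)$, we have
$\cC\subset\cC'$ if and only if $\up\cC'\subset\up\cC$.
\end{itemize}
\end{remark}

We use the fundamental theorem of projective geometry in the following form
\cite[Chapter III]{Baer}. If $V$ and $W$ are real vector spaces and
$3\le\dim V\le\infty$, then every bijection between their one-dimensional
subspaces which preserves coplanarity in both directions is induced by a linear
bijection. The version for rays below is a routine consequence.

\begin{lemma}\label{lem:rays}
Let $V$ and $W$ be real vector spaces with $\dim V\ge3$, and let $\tau$ be a
bijection from the rays of $V$ onto the rays of $W$. Assume that
$\tau(-R)=-\tau(R)$ for all $R$, and that
\[
R\subset R'+R''\iff\tau(R)\subset\tau(R')+\tau(R'')
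\]
whenever $R''\ne-R'$. Then there is a linear bijection $T\colon V\to W$ with
$\tau(R_x)=R_{Tx}$ for all $x\ne0$.
\end{lemma}
\begin{proof}
The plane spanned by independent vectors $x$ and $y$ is the union of the four
cones $R_{\pm x}+R_{\pm y}$. So $\tau$ induces a bijection of one-dimensional
subspaces which preserves coplanarity in both directions. We obtain a linear
bijection $T$ and signs $\theta(x)=\pm1$ with $\tau(R_x)=R_{\theta(x)Tx}$. If
$x$ and $y$ are independent, then $\theta(x+y)(Tx+Ty)$ is a nonnegative
combination of $\theta(x)Tx$ and $\theta(y)Ty$. This forces
$\theta(x)=\theta(y)$. Hence $\theta$ is constant, and we replace $T$ by $-T$
if necessary.
\end{proof}

Our first application is that SSP is a complete isometric invariant.

\begin{theorem}\label{thm:pres}
Let $X$ and $Y$ be normed spaces with $\dim X\ge3$, and let
$\Phi\colon\fL(X)\to\fL(Y)$ be a bijection such that
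\[
\cC\prec\cK\iff\Phi(\cC)\prec\Phi(\cK).
\]
Then there is a surjective linear isometry $T\colon X\to Y$ such that
$\Phi(\cC)=T(\cC)$ for every $\cC\in\fL(X)$ with a bounded base.
\end{theorem}
\begin{proof}
The map $\Phi$ takes $\fB(X)$ onto $\fB(Y)$. By Remark \ref{rem:order}(iii), it
preserves inclusion between these cones in both directions. Hence it maps rays
onto rays. Two rays $R'$ and $R''$ lie in a common member of $\fB(X)$ if and
only if $R''\ne-R'$, and then $R'+R''$ is the smallest such member. The same is
true in $Y$. So Lemma \ref{lem:rays} gives a linear bijection $T$ with
$\Phi(R_x)=R_{Tx}$. Since a cone is the union of its rays, $\Phi(\cC)=T(\cC)$
for all $\cC\in\fB(X)$.

For $\|f\|_*>1$ and $t>1$ we have $P_f\prec P_{tf}$, and so
$T(P_f)\prec T(P_{tf})$. Thus the norm $q:=\|T\cdot\|$ interpolates
$(P_f,P_{tf})$. By Theorem \ref{thm:norms} with $\lambda=1$, a positive
multiple of $T$ is an isometry.
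\end{proof}

The last result shows that SSP admits no duality outside Hilbert spaces. We do
not assume that $\Phi$ is continuous, involutive, or compatible with inclusion,
nor that the spaces are complete.

\begin{theorem}\label{thm:rev}
Let $X$ and $Y$ be normed spaces with $\dim X\ge3$. There exists a bijection
$\Phi\colon\fL(X)\to\fL(Y)$ such that
\[
\cC\prec\cK\iff\Phi(\cK)\prec\Phi(\cC)
\]
if and only if $X$ and $Y$ are isometric Hilbert spaces. For every such $\Phi$
there is a surjective linear isometry $T\colon X^*\to Y$ such that
$\Phi(\cC)=T(\cC^*)$ for every $\cC\in\fL(X)$ with a bounded base.
\end{theorem}
\begin{proof}
If $X$ is a Hilbert space and $T\colon X^*\to Y$ is a surjective linear
isometry, then $\cC\mapsto T(\cC^*)$ is such a bijection, by the bipolar
theorem and Corollary \ref{cor:selfdual}. Conversely, let $\Phi$ be given. It
maps $\fB(X)$ onto $\fS(Y)$, and it maps $\up\cC$ onto $\dn\Phi(\cC)$.

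We first show that, for $\cC,\cC'\in\fB(X)$,
\begin{equation}\label{eq:anti}
\cC\subset\cC'\iff\Phi(\cC')\subset\Phi(\cC).
\end{equation}
By Remark \ref{rem:order}(iii), the left side is equivalent to
$\dn\Phi(\cC')\subset\dn\Phi(\cC)$. In particular, $\cK\mapsto\dn\cK$ is
injective on $\fS(Y)$. It remains to check that $\dn\cK\subset\dn\cK'$ implies
$\cK\subset\cK'$ for $\cK,\cK'\in\fS(Y)$, the converse being clear. Let
$\cE\prec\cK$. By Remark \ref{rem:basic}(ii), there is a cone $P$ with
$\cE\prec P\prec\cK$. Then $P\prec\cK'$, so $P\subset\cK\cap\cK'$ and
$\cE\prec\cK\cap\cK'$. Hence $\cK\cap\cK'\in\fS(Y)$ and
$\dn(\cK\cap\cK')=\dn\cK$. Injectivity gives $\cK\cap\cK'=\cK$, and
\eqref{eq:anti} follows.

Next we construct $T$. By \eqref{eq:anti} and Remark \ref{rem:order}(ii),
$\Phi$ maps the rays of $X$ onto the half-spaces of $Y$. The same argument
applied to $\Phi^{-1}$ shows that $\Phi$ maps the half-spaces of $X$ onto the
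rays of $Y$. For nonzero $x\in X$ and $f\in X^*$, choose $x'\in Y^*$ and
$f'\in Y$ such that $\Phi(R_x)=H_{x'}$ and $\Phi(H_f)=R_{f'}$. Every nonzero
element of $Y^*$ is a positive multiple of some $x'$, and $\tau(R_f):=R_{f'}$
defines a bijection from the rays of $X^*$ onto those of $Y$. By Remark
\ref{rem:order}(ii),
\begin{equation}\label{eq:pair}
f(x)>0\iff x'(f')>0.
\end{equation}
Two rays $R_g$ and $R_h$ of $X^*$ are opposite if and only if no $x\in X$
satisfies $g(x)>0$ and $h(x)>0$. If they are not opposite, then
$R_f\subset R_g+R_h$ if and only if every such $x$ satisfies $f(x)>0$. This
follows by separation in the span of $f$, $g$, and $h$, on which every linear
functional is given by a point of $X$. The same descriptions hold for rays of
$Y$, tested against $Y^*$. Thus \eqref{eq:pair} shows that $\tau$ satisfies the
hypotheses of Lemma \ref{lem:rays}. We obtain a linear bijection
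$T\colon X^*\to Y$ with $\Phi(H_f)=R_{Tf}$.

Now we identify $\Phi$ on $\fB(X)$. Applying \eqref{eq:pair} to $-f$, we see
that $f(x)\ge0$ if and only if $x'(Tf)\ge0$. This means that
$\Phi(R_x)=T((R_x)^*)$. Let $\cC\in\fB(X)$. By \eqref{eq:anti},
\[
\Phi(\cC)\subset\bigcap_{x\in\cC\setminus\{0\}}\Phi(R_x)=T(\cC^*).
\]
For the reverse inclusion, fix $f$ with $\cC\subset P_f$ and let $g\in\cC^*$.
By Remark \ref{rem:order}(i), $\cC\prec H_{g+\eps f}$ for every $\eps>0$. Hence
$R_{Tg+\eps Tf}\prec\Phi(\cC)$, and so $Tg+\eps Tf\in\Phi(\cC)$. Since
$\Phi(\cC)$ is closed, $Tg\in\Phi(\cC)$. Therefore $\Phi(\cC)=T(\cC^*)$.

Finally, let $\|f\|_*>1$ and $t>1$. From $P_f\prec P_{tf}$ and \eqref{eq:dual}
we get $T(D_{tf})\prec T(D_f)$. So the norm $q:=\|T\cdot\|$ on $X^*$
interpolates $(D_{tf},D_f)$. By Corollary \ref{cor:unique}, $X^*$ is a Hilbert
space and a positive multiple of $T$ is an isometry. In particular, $Y$ is a
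Hilbert space with $\dim Y\ge3$. Applying what we have proved to $\Phi^{-1}$
shows that $X$ is isometric to $Y^*$, and hence to $Y$.
\end{proof}

\section{Conclusions}
The strict separation property passes from nested cones to their duals exactly
in inner product spaces and in smooth planes. In infinite dimension, the margin
needed to restore this implication under the best renorming of the dual equals
the Banach--Mazur distance to Hilbert space. The same number decides when a
single norm scalarizes the proper efficient points associated with all cones
generated by balls. In dimension at least three, the relation defined by SSP
determines the space up to linear isometry, and only in Hilbert spaces can it
be reversed by a bijection of cones. In finite dimension we have estimated the
optimal margin from both sides, and its exact value remains open (Problem
\ref{prob}).

\end{document}
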